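# Exponential Suboptimality of Balanced, Round Abstraction Hierarchies Built by Local, Coordinate-Free Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how deep an option-based abstraction hierarchy can be made before its plans deteriorate. Isaza, Szepesvári, Bulitko, and Greiner (2008) build such hierarchies by local steps and observe that logarithmic depth would give logarithmic planning time. We prove a lower bound on the empty gridworld. It applies to hierarchies that are balanced (each level has bounded complexity at its own scale) and are built by a rule that is local at every scale and has no access to absolute coordinates. If the clusters are round, then with high probability every plan that uses $L$ levels to travel a distance $D\gg 2^L$ takes $\Omega(2^{cL}D)$ steps. For clusters of arbitrary shape, the same holds for plans that visit each cluster a bounded number of times. Under these conditions, logarithmic depth forces polynomial suboptimality. The constant $c>0$ is not explicit. We also give a clustering rule that loses nothing with depth under one scan order and loses exponentially under a random order.

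## 1 Introduction and Motivation

We consider an agent that must solve many shortest path problems in one stochastic environment, with little time for each. Isaza et al. (2008) preprocess the environment by grouping states into small clusters and joining nearby clusters with options. The result is a smaller, deterministic problem, to which the same procedure is applied again. Each step examines only a bounded neighborhood, and none needs coordinates for the states.

Those authors note that $\log n$ levels would allow planning in time $O(\log n)$ on $n$ states, and they caution that quality may then be hard to guarantee. In their gridworld experiments, suboptimality does rise with depth. Could a better clustering heuristic, better options or better abstract costs stop this rise?

We show that, for a broad class of local constructions, they cannot. The obstruction appears on the empty grid, even without noise. This is not because good hierarchies fail to exist: in a quadtree, "move right" refines into moves to the right at every level. But the squares of a quadtree are aligned over arbitrarily long distances, which a local rule cannot arrange. We prove that refined paths then bend at every scale, and that the losses multiply.

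The difficulty is that an abstract action is not a single path. Its effect depends on where in the cluster it starts. A link $t$ levels above the ground has about $4^t$ starting states, while only about $2^t$ rows cross its cluster. Counting alone therefore allows every row to be served, with the agent's position acting as a memory for course corrections. We use an entropy argument to show that this memory cannot serve all scales at once.

The paper makes three contributions: (i) a lower bound, exponential in the depth, for all balanced, local, coordinate-free constructions with round clusters or boundedly many revisits; (ii) a proof that sequential procedures with balanced output are local in this sense when run in random order; and (iii) an example showing that the growth is exactly exponential and that the scan order alone can cause it.

Section 2 gives the model and the main theorem. Section 3 treats sequential procedures and the example, and Section 4 proves the lower bound. Sections 5 and 6 discuss related work and limitations.

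## 2 Problem Formulation and Theory

The states are the cells of $\mathbb Z^2$. We use the unbounded grid so that walls cannot serve as landmarks. There are four actions of unit cost. Each reaches the intended neighbor with probability $P$, and each other neighbor with probability $(1-P)/3$. Distances are Euclidean, logarithms are binary, and $K$ is a positive integer.

**Definition 1** A *hierarchy of depth $L$* has, for each level $j=0,\dots,L$, a partition of $\mathbb Z^2$ into finite *clusters* and a set of *links*. Each link leads from a source cluster to a different target cluster.

- A level-0 link is an option that takes the agent from any cell of its source to some cell of its target.
- For $j\ge1$, a level-$j$ cluster is a union of level-$(j-1)$ clusters, its *children*. For each child of its source, a level-$j$ link stores a *route*: a walk of level-$(j-1)$ links from that child to a child of its target.

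The *anchor* of a cluster is its lexicographically first cell. The anchor of a link is that of its source.

This is the execution model of Isaza et al. (2008). Their abstract problems are deterministic, so above the first abstraction an option yields one walk for each initial state. Two of their pairwise merging rounds correspond to one of our levels.

**Definition 2** A hierarchy is *$K$-balanced* if, for every $j$:

1. each level-$j$ cluster, and the union of the two ends of each level-$j$ link, has diameter at most $K2^j$;
2. each axis-parallel square of side $2^j$ meets at most $K$ level-$j$ clusters;
3. each cluster has at most $K$ outgoing links, and each route has at most $K$ links.

It is *$K$-round* if each level-$j$ cluster contains all cells within distance $2^j/K$ of one of its cells.

**Definition 3** A *level-$j$ plan* is a walk of level-$j$ links together with a start cell in its first cluster. Replacing links by routes gives a walk at every lower level. The *length* of the plan is its number of level-0 links. It *travels distance $D$* if its last level-0 cluster contains a cell at distance at least $D$ from the start. It is *$K$-simple* if no cluster occurs more than $K$ times in any of these walks.

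Every execution of a plan costs at least its length, whatever the noise. Call a route *confined* if it repeats no cluster and stays inside the source until its last link. If all routes are confined, any plan whose top-level walk repeats no cluster is 1-simple.

To define locality, give each cell an independent *label*, an infinite sequence of independent uniform numbers. Labels supply state names and random bits.

**Definition 4** A *coordinate-free construction* is a measurable map from labels to hierarchies that commutes with translations. It is *local with modulus $\rho$* if the following holds for each $\eta>0$, each level $j$ and each square $Q$ of side $2^j$. There is an event of probability at least $1-\eta$, determined by the labels within distance $\rho(\eta)2^j$ of $Q$, on which these labels determine all clusters of level at most $j$ that meet $Q$, together with their links and routes.

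Such a construction may know $L$, the compass directions and relative positions. Its computation is unrestricted.

**Theorem 1** For every $K$ and $\rho$ there are $c,C>0$ with the following property. Consider a coordinate-free construction of any depth $L$ that is local with modulus $\rho$ and almost surely $K$-balanced. Define the *admissible* plans in either of two ways:

- **(a)** all plans, provided the hierarchy is almost surely $K$-round;
- **(b)** the $K$-simple plans, with no assumption of roundness.

Fix a start cell and a distance $D$. With probability at least $1-C\exp(-cD/2^L)$, every admissible level-$L$ plan from this cell that travels distance $D$ has length at least
$$c\,2^{cL}D .$$

The theorem bounds the best admissible plan. It therefore does not depend on how abstract costs are assigned or how the abstract problem is solved.

**Corollary 1** Under the same hypotheses, fix $P>1/2$ and $0<\varepsilon<1$, and suppose $j=\lfloor\varepsilon\log D\rfloor\le L$. Fix a square of side $2D$, which has $n=\Theta(D^2)$ cells. With probability tending to one as $D\to\infty$, the following holds for all starts and goals in the square that are at least $D$ apart. Any execution that begins with an admissible level-$j$ plan travelling distance $D/2$ costs $\Omega(n^{c\varepsilon/2})$ times the optimal expected cost.

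*Proof.* Apply Theorem 1 to levels $0,\dots,j$ and take a union bound over the starts. The optimal cost is $O(D)$, because moving toward the goal reduces the Manhattan distance by at least $2P-1$ per step in expectation. ∎

The planner of Isaza et al. (2008) has goal-approach regions of bounded size at each level. On a balanced hierarchy, it thus follows level-$j$ links until it is within $O(2^j)$ of the goal, which is the situation of the corollary.

## 3 Abstracting the Gridworld

This section relates Definition 4 to sequential procedures, such as one that pairs each unmarked state with a nearby peer. It then presents the example.

**Definition 5** A *scan rule* builds level $j$ from level $j-1$ in at most $K$ passes, with cells counting as level $-1$. Data about a cluster are stored at its anchor. A pass visits each level-$(j-1)$ cluster once. A visit reads and writes only within distance $K2^j$ of the cluster's anchor, sees only relative positions, and leaves lower levels unchanged. In *random order*, each pass sorts the clusters by fresh numbers from their anchors' labels.

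Two visits in a pass for level $i$ *interact* if their anchors are within $2K2^i$. A *chain* is a sequence of visits in which each is earlier than, and interacts with, its predecessor. We consider only orders without infinite chains, so that the output is well defined.

**Proposition 1** A scan rule with $K$-balanced output, run in random order, is coordinate-free and local, with a modulus depending only on $K$.

*Proof.* The rule commutes with translations by definition. By balance, each visit interacts with at most $d=d(K)$ others. Given the earlier passes, a visit begins a chain of $k$ visits with probability at most $d^k/k!$. In particular, there are almost surely no infinite chains.

Suppose we know the data on a square before a pass for level $i$. Simulate the visits whose ranges lie in the square. If they contain no chain of $k$ visits, the result is correct after removing a margin of width $2K2^i(k+1)$. Whether they contain such a chain can be checked inside the square.

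To determine levels $0,\dots,j$ near $Q$, use $k=k_0+j-i$ at level $i$. The margins sum to $O(k_02^j)$. The probability of meeting a forbidden chain is at most
$$\sum_{m\ge0}O(k_0^2\,4^m)\,\frac{d^{k_0+m}}{(k_0+m)!},$$
which tends to zero as $k_0\to\infty$, uniformly in $j$. ∎

**Theorem 2** There is an absolute constant $C_0$ such that, for every sufficiently large odd $B$, some scan rule has the following properties. Its output is always $K$-balanced and $K$-round, with $K=K(B)$, and its routes are confined. For cells $x,y$ at distance $D\ge2^L$:

1. under every order, a level-$L$ plan of length at most $C_0^{1+L/\log B}D$ leads from $x$ to the level-$L$ cluster of $y$;
2. under one fixed order, there is such a plan of length at most the Manhattan distance from $x$ to $y$;
3. under random order, the lower bound of Theorem 1(a) holds.

*Proof.* The rule works in stages. Stage $m$ has scale $R=B^m$ and occupies the levels with $B^m\le2^j<B^{m+1}$. Levels after the first in a stage are copies, with one-link routes. Stage 0 consists of single cells, linked to their four neighbors.

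We maintain three invariants. Each cluster is edge-connected, contains a designated center, and lies within $3R$ of it. Centers are at least $R$ apart. Every point of the plane is within $2R$ of a center.

**Step 1:** *Select.* Scan the centers, and keep one unless a center already kept is at maximum-norm distance less than $BR$. Every point is then within $2R+\sqrt2BR\le2BR$ of a kept center. The Voronoi region $V_z$ of a kept center $z$ is convex. It contains the disc of radius $BR/2$ about $z$ and lies in the disc of radius $2BR$.

**Step 2:** *Form cores.* Shrink $V_z$ about $z$ by the factor $1-14/B$ to obtain $V'_z$. By convexity, the $7R$-neighborhood of $V'_z$ lies in $V_z$. The *core* of $z$ consists of the old clusters having a cell whose closed unit square meets $V'_z$. It is connected and lies in the interior of $V_z$, so different cores are disjoint.

**Step 3:** *Grow.* Every point of $V_z$ is within $28R$ of $V'_z$. By packing, every old cluster is within $h_0$ adjacencies of a core, where $h_0$ is an absolute constant. Grow all cores by simultaneous breadth-first search, breaking ties lexicographically. The new cluster of $z$ is connected and lies within $2BR+7h_0R\le3BR$ of $z$. It contains all cells within $BR/4$ of $z$.

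**Step 4:** *Link.* Link adjacent new clusters, using confined routes with the fewest links and breaking ties lexicographically.

The invariants and Step 3 give balance and roundness. Proposition 1 now gives part 3.

For part 1, a route can reach the core in $h_0$ links, follow a segment of $V'_z$ through $O(B)$ old clusters, and exit in $h_0+1$ more links. A stage-$m$ link therefore expands into at most $(C_0B)^m$ level-0 links. The segment from $x$ to $y$ yields a walk of $O(D/B^m)$ stage-$m$ links. Finally, $m\le L/\log B$.

For part 2, scan the centers in $BR\,\mathbb Z^2$ first. By induction, the old clusters are aligned squares and the cores are concentric square blocks. Since $B$ is odd, Step 3 assigns each old square to the Voronoi square containing it. A link in a given direction then refines only into links in that direction. A staircase of top-level links proves the claim. ∎

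## 4 Planning with a Local Abstraction

This section proves Theorem 1. The constants $C_1,C_2,\dots$ depend only on $K$.

### 4.1 From Rare Straight Crossings to Exponential Loss

Associate with a plan the polygonal curve $\gamma$ through the anchors of its level-0 clusters, traversing one link per unit of time. Each occurrence of a link, at any level, is *active* during a half-open time interval. The anchors of the active links at levels $j$ and $j-1$ are at most $K2^j+K^22^{j-1}$ apart. Summing over levels gives, with $C_1=4K^2$,
$$|\gamma(\tau)-\text{anchor of the level-}j\text{ link active at }\tau|\le C_12^j. \tag{1}$$

An *$s$-crossing* is an arc of $\gamma$ that ends on first reaching distance $s$ from its own start. Given $M$, a crossing from $p$ to $p'$ is *straight* if
$$|p-z|+|z-z'|+|z'-p'|\le s(1+M^{-2})$$
for all points $z,z'$ that it visits in this order.

**Lemma 1** There are $N$ and $c_1>0$, depending only on $K$ and $\rho$, such that the following holds for every power of two $M$ that is large enough in terms of $K$ and $\rho$. Let $0\le u\le L-N$, and let $Q$ be a square of side $s=M2^u$. There is an event $\mathrm{Bad}(Q)$ of probability at most $2^{-c_1M}$, determined by the labels within $3s$ of $Q$, outside which no admissible level-$L$ plan has a straight $s$-crossing starting in $Q$.

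*Proof of Theorem 1, given Lemma 1.* Put $\Lambda=64M^2=2^\lambda$ and $\eta=2^{-c_1M}$. Fix $M\ge K$ so large that $4(4\Lambda)^4\eta\le1$ and $(2\eta)^{1/200}\le1/256$.

For each multiple $u$ of $\lambda$ with $0\le u\le\max(0,L-N)$, tile the plane by squares of side $s=M2^u$. We construct events $\mathrm{Weak}(Q)$ of probability at most $2\eta$, determined by the labels within $4s$ of $Q$. Outside $\mathrm{Weak}(Q)$, every $s$-crossing of an admissible plan that starts in $Q$ will have arc length at least $\theta_us$, where
$$\theta_u=(1+1/\Lambda)^{u/\lambda}.$$

For $u=0$, take the empty event. Otherwise put $s'=s/\Lambda$. Call $Q$ weak if it is bad, or if two weak squares of side $s'$, each within distance $s$ of $Q$, are more than $8s'$ apart. This depends only on labels within $4s$ of $Q$. Two squares that far apart are weak independently, so
$$\mathbb P(\mathrm{Weak}(Q))\le\eta+(4\Lambda)^4(2\eta)^2\le2\eta.$$

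Suppose $Q$ is not weak. A crossing from $Q$ is then not straight, so it splits into three legs whose displacements sum to more than $s(1+M^{-2})$. On a leg of displacement $d$, start an $s'$-crossing when the leg first reaches distance $ks'$ from its own start, for $k=0,\dots,\lfloor d/s'\rfloor-1$. These crossings do not overlap in time.

The weak squares of side $s'$ near $Q$ lie in a set of diameter at most $11s'$. This set contains at most 12 starting points from each leg. Hence at least $\Lambda+64-3-36\ge\Lambda+1$ of the crossings start in squares that are not weak. This completes the induction.

Now take the largest $u$. We may assume $D\ge14s$, since otherwise the theorem is vacuous for large $C$. Cut $\gamma$ into consecutive $s$-crossings and a remainder. The squares containing the starts of these crossings form a set that is connected through sides or corners. It includes one of the nine squares around the start cell, and its size is $k\ge(D-4s)/(\sqrt2s)\ge D/(2s)$.

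There are at most $9\cdot64^k$ such sets of size $k$. Squares whose indices agree modulo 10 in both coordinates are weak independently. So the probability that some such set of size $k$ is at least half weak is at most
$$9\cdot64^k\cdot2^k(2\eta)^{k/200}\le9\cdot2^{-k}.$$
Sum over $k\ge D/(2s)$. Outside the resulting event, $\gamma$ has arc length at least $\theta_uD/4$. Each level-0 link contributes at most $K$ to this length, and $u\ge L-N-\lambda$. The theorem follows. ∎

### 4.2 What the Agent's State Can Forecast

Fix $u$. From now on we measure lengths in units of $2^u$ cells and refer to level $u+j$ as level $j$. This preserves (1). A *column* is an integer abscissa. A *dyadic interval* of length $2^k$ is a set of columns $[a2^k,(a+1)2^k)$ with $a$ an integer. For a line $\ell$ of slope in $[-1,1]$, the *height* of a point $z$ is $z_2-\ell(z_1)$.

A *frame* at level $j$ consists of a link, one of its routes, and a position in that route. A *stack* is a sequence of frames at consecutive levels, each pointing to the link of the frame below it. The frames at levels $i+1,\dots,m$ determine the level-$i$ walk from its current link until the level-$m$ link ends. This holds because a route depends only on the link and the child where it starts.

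A stack is *located at* a point if, for each $j$, its level-$j$ link has its anchor within $(C_1+3)2^j$ of that point. By balance, at most $C_2$ level-$j$ frames have their anchors in any disc of radius $(C_1+4)2^j$.

Put $q=\lceil10\log(2C_2)\rceil$ and $F=2C_1+3$. Section 4.3 fixes two further positive integers $g$ and $r$, which depend only on $K$ and $\rho$.

**Definition 6** Given a stack, a line and a column $x$, the *$(i,t)$-forecast* is computed as follows. Generate the level-$i$ walk from the frames at levels $i+1,\dots,i+t+g$. Let $I$ be the dyadic interval of length $2^{i+t}$ containing $x+2\cdot2^{i+t}$. For each $x'\in I$, find the first link of the walk whose anchor has abscissa at least $x'$. The forecast is the average over $x'$ of the heights of these anchors. It is undefined if one of the links does not exist.

**Definition 7** A *schedule* consists of positive integers $n_1,\dots,n_{q+1}$, $t_1,\dots,t_q$ and $T$. Writing $J=n_{q+1}$, we require
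$$n_1=40,\qquad 2^{t_l}>C_1,\qquad n_l\mid n_{l+1},\qquad n_{l+1}\ge200(n_l+t_l+g),$$
$$2^{T-J-r}\ge2J\log(2F2^J+1). \tag{2}$$

Fix a schedule, a nonnegative multiple $b$ of $J$, a line $\ell$, a column $x$, and numbers $\varphi_i$ for $b<i\le b+J$.

A *test* is a pair $(l,i)$, where $l\le q$ and $i\in(b,b+J]$ is a multiple of $n_l$. Its *weight* is $n_l/(qJ)$, so the weights sum to one. It is *eligible* if $i+t_l+g\le n_{l+1}\lceil i/n_{l+1}\rceil$. A stack *passes* the test if the test is eligible and the $(i,t_l)$-forecast is defined and lies within $2\cdot2^{i-n_l}$ of $2^i\varphi_i$.

There is a *match* if some stack on levels $b+1,\dots,b+J$, located at $(x,\ell(x))$, fails tests of total weight at most $1/10$.

**Lemma 2** For any fixed schedule, $b$, $\ell$, $x$ and $\varphi$, a match has probability at most $2^{-20}$.

The idea is that a matching stack reveals most digits of the vertical position of the line $q$ times over, while a frame holds only boundedly many bits.

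*Proof.* Fix a balanced hierarchy. Let $\mathcal D$ be the set of $\Delta\in\{0,2^b,\dots,(2^J-1)2^b\}$ for which there is a match with the line $\ell+\Delta$. By translation invariance, all these shifts match with the same probability. Since $J\ge40$, it suffices to show $|\mathcal D|\le2^{J/2}$.

Suppose $\mathcal D$ is nonempty. Choose a matching stack $(\zeta_j)$ for each of its elements, and let $\Delta$ be uniform on $\mathcal D$. Write $H$ for Shannon entropy, and put
$$\Delta_j=\lfloor\Delta/2^j\rfloor,\qquad \xi_j=(\Delta_{j-1},\zeta_j).$$
Given $\Delta_j$, the variable $\xi_j$ takes at most $2C_2$ values. For $n$ dividing $J$, define
$$\Phi(n)=\sum_a H\big(\xi_{(a,a+n]}\mid\Delta_{a+n}\big),$$
where $a$ runs over $b,b+n,\dots,b+J-n$. Then $0\le\Phi(n)\le J\log(2C_2)$.

Take $n=n_l$. For each $a$, let $a'$ be the least multiple of $n_{l+1}$ with $a'\ge a+n$, and put $U_a=(\Delta_{a+n},\xi_{(a+n,a']})$. The chain rule gives
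$$\Phi(n_{l+1})=\sum_aH\big(\xi_{(a,a+n]}\mid U_a\big)\le\sum_a\Big[H(\Delta_a\mid U_a)+H\big(\xi_{(a,a+n]}\mid\Delta_a\big)\Big].$$
The block $\xi_{(a,a+n]}$ determines $\Delta_a$, which determines $\Delta_{a+n}$. The entropies $H(\Delta_a\mid\Delta_{a+n})$ sum to $H(\Delta)$. Hence
$$\Phi(n_l)=H(\Delta)+\sum_aH\big(\xi_{(a,a+n]}\mid\Delta_a\big),$$
and so
$$H(\Delta)\le\Phi(n_l)-\Phi(n_{l+1})+\sum_aH(\Delta_a\mid U_a). \tag{3}$$

Consider the test $(l,a+n)$. If it is eligible, $U_a$ determines its forecast relative to $\ell$. The forecast relative to $\ell+\Delta$ is smaller by $\Delta$. Passing therefore confines $\Delta$ to an interval of length $4\cdot2^a$ determined by $U_a$, which leaves at most five values for $\Delta_a$. In any case $U_a$ leaves at most $2^n$ values. Conditioning on whether the test is passed gives
$$H(\Delta_a\mid U_a)\le4+n\,\mathbb P(\text{test }(l,a+n)\text{ fails}).$$

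Summing (3) over $l$ yields
$$qH(\Delta)\le J\log(2C_2)+\frac{4qJ}{40}+\frac{qJ}{10}\le\frac{3qJ}{10}.$$
Thus $\log|\mathcal D|=H(\Delta)\le J/2$. ∎

Case (a) also needs the fact that round clusters have thin borders. We state it in the original units.

**Lemma 3** In case (a) there is $g'=g'(K)$ such that, for every point $p$ and every level $m\ge g'$, the disc of radius $2^{m-g'}$ about $p$ meets two level-$m$ clusters with probability at most $1/1280$.

*Proof.* Choose $j_0$ with $2^{j_0}\ge4K^2$. In a level-$j$ cluster, let $z$ be the cell given by roundness. Mark the descendants of level $j-j_0$ that meet the disc of radius $2^j/(4K)$ about $z$. They contain at least a fraction $\kappa=\kappa(K)>0$ of the cluster's cells. Each of their cells is farther than $2^j/(2K)$ from every cell outside the cluster.

Start at level $m$ and repeat on the unmarked descendants, for $k$ rounds in all, where $(1-\kappa)^k\le1/1280$. In each level-$m$ cluster, at most a fraction $1/1280$ of the cells are then within $2^{m-kj_0}/(2K)$ of another level-$m$ cluster. Averaging over large squares and using translation invariance gives the same bound on the probability for a fixed cell. Apply this to the cell nearest $p$, with $g'$ chosen so that $2^{1-g'}\le2^{-kj_0}/(2K)$. ∎

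### 4.3 Proof of Lemma 1

We show that a straight crossing produces many independent rare events, all described by one short table of numbers. The constants are chosen in the order $g$, $r$, $N$, $M$.

**Step 1:** *Discretize.* In our units, the ends of a straight crossing from $Q$ are $M$ apart. We treat the case in which the abscissa increases by at least $M/\sqrt2$. The other three directions are handled identically.

The crossing stays within distance 1 of the line through its ends. A point farther away would give a detour of length more than $\sqrt{M^2+4}>M(1+M^{-2})$. Straightness also prevents its projection on this line from retreating by more than $1/(2M)$. Hence its abscissa never retreats by more than 3.

Round the slope to a multiple of $1/M$, and round the ordinate at the left edge of $Q$ to an integer. This gives one of $O(M^2)$ lines $\ell$, relative to which the crossing has heights in $[-3,3]$. Choose a dyadic interval $X$ of length $M/4$ between the abscissas of the ends, at least $M/10$ from both. There are $O(1)$ possibilities for $X$. For $x\in X$, let $\tau(x)$ be the first time the crossing reaches abscissa $x$.

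For $1\le i\le N$ and $x\in X$, list the level-$i$ link occurrences active during the crossing, and take the first whose anchor has abscissa at least $x$. By (1), it exists when $M$ is large. Let $f_i(x)$ be $2^{-i}$ times the height of this anchor. Then $|f_i|\le F$.

**Step 2:** *Choose a schedule.* Let $E_k$ average a function on $X$ over dyadic intervals of length $2^k$, or over all of $X$ if $2^k>|X|$. Using the mean-square norm on $X$, put
$$V(t)=\frac1N\sum_{i=1}^N\|E_{i+t}f_i\|^2.$$
This is a nonincreasing sequence in $[0,F^2]$. Say that a schedule *fits* such a sequence if
$$V(t_l)-V(T)<\frac1{200\,n_l4^{n_l}}\qquad(l=1,\dots,q). \tag{4}$$

Every such sequence converges. A fitting schedule can therefore be found by choosing $t_1,n_2,t_2,\dots,n_{q+1},T$ in this order, with each $V(t_l)$ close enough to the limit. The nonincreasing sequences in $[0,F^2]$ form a compact set in the product topology, and (4) is an open condition. So one *finite* family $\Theta$ of schedules contains a fitting schedule for every sequence.

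This family does not depend on $N$ or $M$. Let $N$ be a common multiple of its values of $J$, and require $2^{N+T}\le M/4$ for all its values of $T$.

For our crossing, take a fitting schedule from $\Theta$. Let $\varphi_i(x)$ be $E_{i+T}f_i(x)$, rounded to the nearest multiple of $2^{-J}$.

**Step 3:** *Show that most tests are passed.* Choose $l$ uniformly, $i$ uniformly among the multiples of $n_l$ in $(0,N]$, and $x$ uniformly in $X$. Choosing $(l,i)$ in this way is the same as choosing a block $(b,b+J]$ uniformly and then a test by weight. Write
$$t=t_l,\qquad m=i+t+g,\qquad w=4\cdot2^{i+t}.$$

Consider the stack active at time $\tau(x)$. By (1), it is located at $(x,\ell(x))$. We claim that it passes the test, with the numbers $\varphi_i(x)$, unless one of the following happens:

1. the test is ineligible;
2. $x$ and $x+w$ lie in different dyadic intervals of length $2^{i+T}$;
3. $|E_{i+t}f_i-E_{i+T}f_i|>2^{-n_l}$ at the column $x+w/2$;
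4. $x$ is *cut*, meaning that a level-$m$ link occurrence ends during $(\tau(x),\tau(x+w)]$.

Here 3 and 4 are considered only when 1 and 2 do not occur.

To prove the claim, note that the level-$i$ anchors met during the crossing up to time $\tau(x)$ have abscissa at most $x+C_12^i$. They lie to the left of the interval $I$ of Definition 6. The anchor active at $\tau(x+w)$ has abscissa at least $x+w-C_12^i$, so it lies to the right of $I$. Since $x$ is not cut, the generated walk reaches that link. The forecast therefore equals $2^iE_{i+t}f_i(x+w/2)$. In the absence of 2 and 3, this is within $2\cdot2^{i-n_l}$ of $2^i\varphi_i(x)$.

Event 1 has probability at most $1/200$, since $n_{l+1}\ge200(n_l+t_l+g)$. So does event 2, since $4\cdot2^{t_l-T}\le1/200$. For event 3, use
$$\|E_{i+t}f_i-E_{i+T}f_i\|^2=\|E_{i+t}f_i\|^2-\|E_{i+T}f_i\|^2.$$
For fixed $l$, Markov's inequality bounds its probability by $n_l4^{n_l}(V(t_l)-V(T))$, which is below $1/200$ by (4). Event 4 is treated separately in the two cases.

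*Case (b).* By balance, (1) and $K$-simplicity, at most $C_3M/2^m$ level-$m$ occurrences are active during the crossing. Each cuts at most $w$ columns. The fraction of cut columns is thus at most $16C_32^{-g}$.

*Case (a).* Put $W=2^{m-g'}/4$. Call an eligible test *exposed* at $x$ if the disc of radius $4W$ about $(x,\ell(x))$ meets two level-$m$ clusters. Our choice of $g$ will ensure $W\ge w$.

Suppose $x$ and $x'$ are both cut, with $x+w\le x'<x+W$. Then a complete level-$m$ occurrence lies between $\tau(x)$ and $\tau(x'+w)$. During that time $\gamma$ has abscissa in $[x-3,x+2W]$ and height in $[-3,3]$, so it stays in the disc. The occurrence begins and ends in different clusters, so the test is exposed at $x$.

Consequently, any $W$ consecutive columns contain at most $w$ that are cut but not exposed. Their fraction is at most $w/W=16\cdot2^{g'-g}$.

Fix $g$ so that the relevant fraction is at most $1/200$. In case (b), regard no test as exposed. In both cases, the tests that fail without being exposed have average weight at most $1/50$. By averaging and Markov's inequality, there is a block $b$ in which this weight is at most $1/20$ for at least half of the columns. At each such column the following event occurs:

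> $G(x)$: there is a match for $(b,\ell,x,\varphi(x))$, or the tests exposed at $x$ have weight more than $1/20$.

**Step 4:** *Take a union bound.* Now fix the schedule, $b$, $\ell$, $X$ and the table $(\varphi_i(x))_{b<i\le b+J,\ x\in X}$ in advance. Lemmas 2 and 3 give
$$\mathbb P(G(x))\le2^{-20}+1/64.$$

The event $G(x)$ concerns only levels at most $b+J$, within distance $C_42^{b+J}$ of $(x,\ell(x))$. Cover this region by a bounded number of squares and apply Definition 4, with total failure probability at most $1/32$. Adding these failures to $G(x)$ gives an event $G'(x)$ of probability at most $1/16$. It is determined by the labels within distance $\rho'2^{b+J}$ of $(x,\ell(x))$, where $\rho'$ depends only on $K$ and $\rho$. Fix $r$ with $2^r>2\rho'$.

Each residue class modulo $2^{b+J+r}$ contains $S=|X|/2^{b+J+r}$ columns of $X$, and their events $G'(x)$ are independent. At least half of them occur with probability at most $2^S16^{-S/2}=2^{-S}$. By Step 3, a straight crossing makes this happen for some class and some table.

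The table is constant on dyadic intervals of length $2^{b+T}$, with at most $(2F2^J+1)^J$ possibilities on each. By (2), there are at most $2^{S/2}$ tables.

Let $\mathrm{Bad}(Q)$ be the event that at least half of the $G'(x)$ occur for some direction, schedule in $\Theta$, block, line, interval, residue class and table. We include only those $(\ell,X)$ whose segment lies within $2M$ of $Q$. For large $M$, this event is determined by the labels within $3M$ of $Q$. Since $S\ge M/2^{N+r+2}$,
$$\mathbb P(\mathrm{Bad}(Q))\le O(M^3)\,2^{-M/2^{N+r+3}}\le2^{-c_1M}$$
for a suitable $c_1>0$ and all large $M$. ∎

## 5 Related Work

Isaza et al. (2008) state a loss bound for one level of abstraction and study depth experimentally. Their architecture descends from graph abstraction in heuristic search (Holte, Mkadmi, Zimmer, & MacDonald, 1996; Bulitko, Sturtevant, Lu, & Yau, 2007). That refinement may lose a factor at each level is a familiar concern in that literature, and path inflation was studied earlier in hierarchical routing (Kleinrock & Kamoun, 1977). Li, Rao, and Wang (2024) discuss similar compounding in bottom-up hierarchies for flows. These works analyze particular schemes. We know of no earlier lower bound that forces compounding for a whole class of local constructions on the empty grid.

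Chang, Dani, and Hayes (2024) study clustering at a single scale. They give distributed constructions with constant distortion on graphs of bounded growth, and lower bounds on other graphs. Theorem 1 concerns a different obstacle, which arises when good levels are stacked and each must be executed through the one below. Aldous (2014) studies road networks that support efficient routes at all scales, with examples built from long aligned roads.

Several of our tools are borrowed:

- The principle that rare straight runs force a curve to have dimension above one is due to Aizenman and Burchard (1999). Section 4.1 is a renormalization argument in that spirit.
- Lemma 2 follows the pattern of the entropy decrement argument of Tao (2016). The finite family of schedules is an instance of metastable convergence (Tao, 2008).
- The chain bound in Proposition 1 is standard for random greedy algorithms (Nguyen & Onak, 2008).
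- Nested round clusters and their thin borders are familiar from Christ (1990).

The new ingredient is Lemma 1, which rules out straight runs even though an option's trajectory depends on its initial state.

## 6 Discussion and Future Directions

The published BuildAbstraction procedure does not guarantee balance, roundness or bounded revisits. Theorem 1 is therefore not a statement about each of its runs. It shows that no variant with these guarantees can avoid exponential loss while remaining local and coordinate-free. We do not know whether balance alone suffices, without either (a) or (b).

The exponent comes from a compactness argument, so the theorem makes no numerical prediction for the few levels used in experiments. By Theorem 2, the exponent must tend to zero as $K$ grows. Its true dependence on $K$ is open.

The hypotheses also indicate where improvements are possible. One is to supply global information, and on the grid a suitable scan order is enough. Another is to let an option consult the agent's position several levels down, as path smoothing does. A third is to use stochastic abstract transitions, as Isaza et al. (2008) propose. In the last two cases, upper frames no longer determine the future walk, and our proof does not apply.

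## 7 Conclusions

This paper has examined the cost of depth in automatically constructed abstractions. On the empty gridworld, balanced hierarchies built by local, coordinate-free rules have suboptimality exponential in their depth, provided that their clusters are round or their plans have boundedly many revisits. Within this class, the depth needed for logarithmic planning time brings polynomial suboptimality. A globally aligned hierarchy, which the same clustering rule can produce, has no such loss.
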